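\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}

\title{A short proof of the Bernstein--von Mises theorem\\ for Tukey's biweight model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tukey's biweight loss is a standard way of protecting a linear regression against outliers. Gagnon and Desgagn\'e showed that the generalized posterior distribution built from it is strongly consistent, admits a Laplace approximation and is asymptotically normal. Their proof rests on four lemmas, a third-order expansion and a general theorem of Miller. In this paper, a short self-contained proof is given. It is observed that the excess loss at distance $r$ from the estimator, once multiplied by $1+r^{-2}$, is a sample average that extends to the compact range $0\le r\le\infty$ and has a positive limit throughout. One covering argument then controls the loss on the whole parameter space, and dominated convergence does the rest. The proof also needs fewer assumptions. The separation condition at infinity and the moment and smoothness conditions on the errors are dropped, and two moments of the covariates suffice instead of three.
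\end{abstract}

\section{Introduction}

\subsection{Context}

Consider a linear regression of responses $y_1,\ldots,y_n\in\re$ on covariate vectors $\bx_1,\ldots,\bx_n\in\re^p$, where some of the observations may be outliers. Their influence can be limited by using the biweight loss of \citet{BT74},
\[
 \varrho(t)=\begin{cases}1-(1-t^2/k^2)^3 & \text{if } |t|\le k,\\ 1 & \text{if } |t|>k,\end{cases}
\]
where $k>0$ is fixed. Although $\exp(-\varrho)$ is not integrable, it can be used to update a prior probability density function (PDF) $\pi$ on the regression coefficients \citep{BHW16,JR22}. Given a scale estimate $\hat\sigma_n$ and a fixed tempering parameter $w>0$, let
\[
 f_n(\bbeta)=w\log\hat\sigma_n+\frac wn\sum_{i=1}^n\varrho\left(\frac{y_i-\bx_i^T\bbeta}{\hat\sigma_n}\right).
\]
The generalized posterior density and its normalizing constant are
\[
 \pi_n(\bbeta)=\frac{\pi(\bbeta)\exp(-nf_n(\bbeta))}{m_n},\qquad m_n=\int_{\re^p}\pi(\bbeta)\exp(-nf_n(\bbeta))\dd\bbeta .
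\]
Since $f_n$ is bounded, $0<m_n<\infty$. Theorem 2 of \citet{GD}, hereafter GD, describes $\pi_n$ and $m_n$ as $n\to\infty$ and is the basis of their calibration of $w$. The objective of this paper is to give a simpler proof of that theorem.

\subsection{Connecting the local and global parts of the proof}

The proof in GD treats three regions around a consistent estimator $\hat\bbeta_n$ by three different means. Near $\hat\bbeta_n$, it uses convergence of the Hessian and a bound on third derivatives. On an annulus, it uses equicontinuity, convergence of $f_n$ and uniqueness of the minimizer of the limit. Outside a large ball, it assumes that $f_n$ is separated from $f_n(\hat\bbeta_n)$. Theorem 4 of \citet{Miller21} then assembles the pieces.

To our knowledge, this is the only existing proof, and the related general results leave this work to be done. Theorem 5 of \citet{Miller21} requires continuous third derivatives, which the biweight lacks. \citet{MAR25} assume a local quadratic expansion and $\sqrt n$-concentration, and obtain convergence in probability. \citet{FAM26} assume a separation condition for their H\"older posterior. \citet{Brunel26} passes from local to global control by convexity, which is not available for the biweight.

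Here the three regions are treated as one. We write $\bbeta=\hat\bbeta_n+r\bv$ with $\|\bv\|=1$ and study
\begin{equation}\label{eq:idea}
 (1+r^{-2})\,\{f_n(\hat\bbeta_n+r\bv)-f_n(\hat\bbeta_n)\}.
\end{equation}
Because the gradient of $f_n$ vanishes at $\hat\bbeta_n$, this is an average of terms that have limits at both $r=0$ and $r=\infty$. The Hessian and the behaviour at infinity thus become boundary values of a single function on a compact set, and one law of large numbers covers every $r$. Beyond calculus, the proof uses only the ordinary strong law and dominated convergence. No result of GD or of \citet{Miller21} is invoked. The statements are in Section~\ref{sec:theory} and the proofs are in Appendix~\ref{sec:proofs}.

\subsection{A first example}

The location model shows what the factor $1+r^{-2}$ achieves. Take $p=1$, $\bx_i=1$, $w=1$, unit scale and a standard normal error $\varepsilon$. The expected excess loss at distance $r$ from the true location is $d(r)=\E[\varrho(\varepsilon-r)]-\E[\varrho(\varepsilon)]$. It is positive for $r>0$ but tends to $0$ with $r$, so a uniform approximation of $d$ need not be positive. This is why a separate local argument is usually needed. In contrast, $(1+r^{-2})d(r)$ tends to $\E[\varrho''(\varepsilon)]/2$ as $r\to0$ and to $1-\E[\varrho(\varepsilon)]$ as $r\to\infty$. For the usual choice $k=4.685$, these limits are about $0.10$ and $0.88$. The rescaled function is therefore bounded away from $0$, a property that does survive uniform approximation.

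\section{Large-sample theory: Case of the biweight loss}\label{sec:theory}

In this section, we first list the assumptions and compare them with those of GD. We next state a lemma about $f_n$, followed by the theorem.

\subsection{Framework and assumptions}

As in GD, the data are realizations of independent copies $\bZ_1,\bZ_2,\ldots$ of $\bZ=(\bX,Y)$, where $Y=\bX^T\bbeta_0+\sigma_0\varepsilon$, $\bbeta_0\in\re^p$, $\sigma_0>0$, and $\varepsilon$ is independent of $\bX$ with PDF $f_0$. We write $\|\cdot\|$ for the Euclidean norm and $B_R(\bbeta)$ for the open ball of radius $R$ about $\bbeta$.

\begin{Assumption}\label{ass:error}
The PDF $f_0$ is even, and strictly decreasing on $[0,\infty)$.
\end{Assumption}

In particular, $f_0>0$ everywhere. Assumption 4 of GD asks in addition that $f_0$ be continuously differentiable and that $\E|\varepsilon|<\infty$, which excludes Laplace and Cauchy errors.

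\begin{Assumption}\label{ass:X}
We have $\E\|\bX\|^2<\infty$, and $\Prob(\bX^T\bv=0)=0$ for every $\bv\ne\mathbf 0$.
\end{Assumption}

In Assumption 5 of GD, $X_1=1$ and $(X_2,\ldots,X_p)$ has a PDF and finite third moments. This implies Assumption~\ref{ass:X}, because the event $\bX^T\bv=0$ then either is empty or confines $(X_2,\ldots,X_p)$ to an affine hyperplane.

\begin{Assumption}\label{ass:est}
The estimator $(\hat\bbeta_n,\hat\sigma_n)\in\re^p\times(0,\infty)$ is such that, with probability 1, $\nabla f_n(\hat\bbeta_n)=\mathbf 0$ for all large $n$ and $(\hat\bbeta_n,\hat\sigma_n)\to(\bbeta_0,\sigma_0)$.
\end{Assumption}

Assumption 6 of GD contains these conditions and also requires that, for a large constant $C$,
\begin{equation}\label{eq:sep}
 \liminf_n\ \inf_{\bbeta\notin B_C(\hat\bbeta_n)}\{f_n(\bbeta)-f_n(\hat\bbeta_n)\}>0 .
\end{equation}
We do not assume \eqref{eq:sep}. The last assumption is the same as Assumption 7 of GD.

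\begin{Assumption}\label{ass:prior}
At the point $\bbeta_0$, the PDF $\pi$ is positive and continuous.
\end{Assumption}

\subsection{Results}

Define
\[
 D_n(\bh)=f_n(\hat\bbeta_n+\bh)-f_n(\hat\bbeta_n),\qquad \bH_0=\frac{w}{\sigma_0^2}\,\E[\varrho''(\varepsilon)]\,\E[\bX\bX^T].
\]
The following lemma contains all that is needed about the data.

\begin{Lemma}\label{lem}
Under Assumptions \ref{ass:error}--\ref{ass:est}, $\bH_0$ is positive definite and there is a constant $c>0$ such that, with probability 1:
\begin{description}
 \item[(a)] for all large $n$, $D_n(\bh)\ge c\,\|\bh\|^2/(1+\|\bh\|^2)$ simultaneously for all $\bh\in\re^p$;
 \item[(b)] $nD_n(\bu/\sqrt n)\to\bu^T\bH_0\bu/2$ for all $\bu\in\re^p$.
\end{description}
\end{Lemma}

Result (a) shows that \eqref{eq:sep} holds automatically, for every $C>0$, and that $\hat\bbeta_n$ is eventually the unique global minimizer of $f_n$. We can now state the theorem.

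\begin{Theorem}\label{thm}
Under Assumptions \ref{ass:error}--\ref{ass:prior}, $\bH_0$ is positive definite and the following hold with probability 1 as $n\to\infty$:
\begin{description}
 \item[(a)] (concentration) for every $R>0$, $\int_{B_R(\bbeta_0)}\pi_n(\bbeta)\dd\bbeta\to1$;
 \item[(b)] (Laplace approximation)
 \[
  m_n\sim\frac{\exp(-nf_n(\hat\bbeta_n))\,\pi(\bbeta_0)}{\det(\bH_0)^{1/2}}\left(\frac{2\pi}{n}\right)^{p/2};
 \]
 \item[(c)] (Bernstein--von Mises) if $q_n$ is the normal PDF with mean $\hat\bbeta_n$ and covariance matrix $(n\bH_0)^{-1}$, then
 \[
  \int_{\re^p}|\pi_n(\bbeta)-q_n(\bbeta)|\dd\bbeta\to0 .
 \]
\end{description}
\end{Theorem}

These are the three conclusions of Theorem 2 of GD, under weaker assumptions and with one misprint corrected. In GD, the denominator in (b) is printed as $|\det(\bH_0)|$. The square root comes from the Gaussian integral, and it is present in the theorem of \citet{Miller21} from which GD deduce the formula.

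\section{Conclusion}

Rescaling the excess loss as in \eqref{eq:idea} reduces the large-sample theory of the biweight posterior to the positivity of one continuous function on a compact set. It removes the third derivatives, the separate convergence proofs for $f_n$ and its Hessian, and the appeal to a general Bernstein--von Mises theorem. It also turns the separation condition \eqref{eq:sep} into a conclusion.

The individual ingredients are classical. The covering argument is that of \citet{Wald49}, in the form for almost surely continuous functions found in \citet{Tauchen85}. Adding points at infinity to a parameter space is a device used by \citet{KW56} and \citet{Huber67}. Parametrizing by a distance and a direction appears in the locally conic models of \citet{DG97}, and lower bounds of the form $c\|\bh\|^2/(1+\|\bh\|^2)$ are used for Hellinger distances by \citet{IH81}. The inequality $\E[\varrho(\varepsilon-\tau)]>\E[\varrho(\varepsilon)]$ for $\tau\ne0$, reproved below, is a strict one-dimensional form of that of \citet{Anderson55}. The passage from the lemma to the theorem is Laplace's method by dominated convergence, as in \citet{Miller21}.

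On the frequentist side, \citet{FMSY12} obtain consistency and asymptotic normality of regression M-estimators with bounded losses under second moments, and \citet{MBM18} control the gradient and Hessian of non-convex losses uniformly on bounded sets. The contribution here is the use of \eqref{eq:idea} to merge the local, intermediate and distant regions into one argument.

\appendix

\section{Proofs of the results in Section~\ref{sec:theory}}\label{sec:proofs}

The loss $\varrho$ is even and takes values in $[0,1]$. It is nondecreasing in $|t|$, strictly so for $|t|\le k$. It is twice continuously differentiable, with
\[
 \varrho''(t)=\frac{6}{k^2}\left(1-\frac{t^2}{k^2}\right)\left(1-\frac{5t^2}{k^2}\right)\quad\text{if } |t|\le k,\qquad \varrho''(t)=0\quad\text{otherwise}.
\]

\begin{proof}[Proof of Lemma~\ref{lem}]
We write \eqref{eq:idea} as a sample average, show that this average converges uniformly, and check that the limit is positive.

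\medskip\noindent\emph{Step 1: the sample average.} For $e,a\in\re$, set $\phi(e,a,\infty)=1-\varrho(e)$ and
\begin{equation}\label{eq:phi1}
 \phi(e,a,r)=\varrho(e-ra)-\varrho(e)+a^2\int_0^1(1-t)\,\varrho''(e-tra)\dd t,\qquad 0\le r<\infty.
\end{equation}
By Taylor's formula,
\begin{equation}\label{eq:phi2}
 \phi(e,a,r)=(1+r^{-2})\{\varrho(e-ra)-\varrho(e)\}+r^{-1}a\,\varrho'(e),\qquad 0<r<\infty.
\end{equation}
The definition shows that $|\phi|\le1+a^2\sup|\varrho''|$ and that $\phi$ is continuous where $r<\infty$. By \eqref{eq:phi2}, $\phi$ is also continuous at $(e,a,\infty)$ if $a\neq0$, since $\varrho(e'-r'a')=1$ for $(e',a')$ near $(e,a)$ and $r'$ large.

Let $\Theta$ be the compact metric space of all $\theta=(\bb,s,\bv,r)$ with $\|\bb-\bbeta_0\|\le1$, $\sigma_0/2\le s\le2\sigma_0$, $\|\bv\|=1$ and $r\in[0,\infty]$. For $\bz=(\bx,y)$, put
\[
 G(\bz,\theta)=w\,\phi\left(\frac{y-\bx^T\bb}{s},\frac{\bx^T\bv}{s},r\right),\quad
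 G_n(\theta)=\frac1n\sum_{i=1}^nG(\bZ_i,\theta),\quad \bar G(\theta)=\E[G(\bZ,\theta)].
\]
At $(\bb,s)=(\hat\bbeta_n,\hat\sigma_n)$, the terms $r^{-1}a\varrho'(e)$ in \eqref{eq:phi2} sum to zero over the sample, because $\bv^T\nabla f_n(\hat\bbeta_n)=0$. Thus, with probability 1 and for all large $n$,
\begin{equation}\label{eq:identity}
 G_n(\hat\bbeta_n,\hat\sigma_n,\bv,r)=(1+r^{-2})\,D_n(r\bv),\qquad \|\bv\|=1,\quad 0<r<\infty.
\end{equation}

\medskip\noindent\emph{Step 2: uniform convergence.} Fix $\eta>0$. For an open ball $U\subset\Theta$ with centre $\theta$, let
\[
 \omega_U(\bz)=\sup_{\theta'\in U}|G(\bz,\theta')-G(\bz,\theta)|.
\]
(This is measurable: $G(\bz,\cdot)$ is continuous on each of the sets $\{r<\infty\}$ and $\{r=\infty\}$, so a countable supremum suffices.) By Step 1 and Assumption~\ref{ass:X}, $\omega_U(\bZ)$ is bounded by a fixed multiple of the integrable variable $1+\|\bX\|^2$, and it tends to $0$ almost surely as $U$ shrinks to $\theta$. Hence every $\theta$ is the centre of a ball with $\E[\omega_U(\bZ)]<\eta$. As $\eta$ is arbitrary, $\bar G$ is continuous.

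Cover $\Theta$ by finitely many such balls $U_j$, with centres $\theta_j$. Then
\[
 \sup_\Theta|G_n-\bar G|\le\max_j\left\{\frac1n\sum_{i=1}^n\omega_{U_j}(\bZ_i)+|G_n(\theta_j)-\bar G(\theta_j)|+\E[\omega_{U_j}(\bZ)]\right\}.
\]
By the strong law, the right-hand side converges almost surely to a limit below $2\eta$. Taking $\eta=1,1/2,1/3,\ldots$ shows that $\sup_\Theta|G_n-\bar G|\to0$ almost surely. Since $\bar G$ is uniformly continuous, Assumption~\ref{ass:est} now gives, with probability 1,
\begin{equation}\label{eq:uniform}
 G_n(\hat\bbeta_n,\hat\sigma_n,\bv,r)\to\gamma(\bv,r):=\bar G(\bbeta_0,\sigma_0,\bv,r)=w\,\E[\phi(\varepsilon,\bX^T\bv/\sigma_0,r)],
\end{equation}
uniformly over $\|\bv\|=1$ and $r\in[0,\infty]$.

\medskip\noindent\emph{Step 3: positivity of $\gamma$.} The variable $\bX^T\bv$ is independent of $\varepsilon$ and almost surely nonzero. It is therefore enough to show that $\E[\phi(\varepsilon,a,r)]>0$ for each $a\ne0$.

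If $r=\infty$, this expectation is $1-\E[\varrho(\varepsilon)]$, which is positive because $f_0>0$.

If $r=0$, it is $a^2\,\E[\varrho''(\varepsilon)]/2$. Since $\int\varrho''=0$,
\[
 \E[\varrho''(\varepsilon)]=\int_{-k}^k\varrho''(t)\,\{f_0(t)-f_0(k/\sqrt5)\}\dd t>0,
\]
because both factors are positive for $|t|<k/\sqrt5$ and negative for $k/\sqrt5<|t|<k$.

If $0<r<\infty$, let $\tau=ra\neq0$. By \eqref{eq:phi2} and $\E[\varrho'(\varepsilon)]=0$, the expectation is $(1+r^{-2})I$, where $I=\int\{\varrho(t-\tau)-\varrho(t)\}f_0(t)\dd t$. Adding to this integral its image under the substitution $t\mapsto\tau-t$ gives
\[
 2I=\int_{\re}\{\varrho(t-\tau)-\varrho(t)\}\,\{f_0(t)-f_0(t-\tau)\}\dd t .
\]
Both factors are nonnegative where $|t|\le|t-\tau|$ and nonpositive elsewhere, and both are positive near $t=0$. Hence $I>0$.

\medskip\noindent\emph{Step 4: conclusion.} We have $\gamma(\bv,0)=\bv^T\bH_0\bv/2$, so $\bH_0$ is positive definite. The function $\gamma$ is continuous and positive on a compact set, so $c:=\frac12\min\gamma>0$. By \eqref{eq:uniform}, the quantity in \eqref{eq:identity} is eventually at least $c$ for all $(\bv,r)$, which is Result (a). For $\bu\ne\mathbf 0$, take $\bv=\bu/\|\bu\|$ and $r_n=\|\bu\|/\sqrt n$. Then \eqref{eq:identity} and \eqref{eq:uniform} give
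\[
 nD_n(\bu/\sqrt n)=\frac{\|\bu\|^2}{1+r_n^2}\,G_n(\hat\bbeta_n,\hat\sigma_n,\bv,r_n)\to\|\bu\|^2\gamma(\bv,0)=\frac12\bu^T\bH_0\bu,
\]
which is Result (b). Both results are trivial at the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a realization for which $\hat\bbeta_n\to\bbeta_0$ and the conclusions of Lemma~\ref{lem} hold. By Lemma~\ref{lem}(b) and Assumption~\ref{ass:prior}, for every $\bu$,
\[
 J_n(\bu):=\pi(\hat\bbeta_n+\bu/\sqrt n)\exp\{-nD_n(\bu/\sqrt n)\}\ \to\ J(\bu):=\pi(\bbeta_0)\exp(-\bu^T\bH_0\bu/2).
\]
Choose $\delta\in(0,1]$ such that $\pi\le2\pi(\bbeta_0)$ on $B_{2\delta}(\bbeta_0)$. For large $n$, Lemma~\ref{lem}(a) gives
\[
 J_n(\bu)\le\begin{cases}2\pi(\bbeta_0)\exp(-c\|\bu\|^2/2)&\text{if }\|\bu\|\le\delta\sqrt n,\\[2pt]
 \pi(\hat\bbeta_n+\bu/\sqrt n)\exp(-cn\delta^2/2)&\text{if }\|\bu\|>\delta\sqrt n.\end{cases}
\]
The first bound is integrable and does not depend on $n$. By dominated convergence, $J_n\mathbf 1\{\|\bu\|\le\delta\sqrt n\}\to J$ in $L^1$. The second bound integrates to at most $n^{p/2}\exp(-cn\delta^2/2)$, which tends to $0$. Hence $J_n\to J$ in $L^1(\re^p)$.

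The change of variable $\bbeta=\hat\bbeta_n+\bu/\sqrt n$ now yields
\[
 n^{p/2}\exp(nf_n(\hat\bbeta_n))\,m_n=\int J_n\to\int J=\frac{\pi(\bbeta_0)\,(2\pi)^{p/2}}{\det(\bH_0)^{1/2}}>0,
\]
which is Result (b). It also yields
\[
 \int|\pi_n-q_n|=\int\left|\frac{J_n}{\int J_n}-\frac{J}{\int J}\right|\to0,
\]
which is Result (c). Finally, the mean of $q_n$ tends to $\bbeta_0$ and its covariance matrix tends to zero. Thus $\int_{B_R(\bbeta_0)}q_n\to1$ for every $R>0$, and Result (a) follows from Result (c).
\end{proof}

\section{About the robustness theorem}

The other theorem in GD, their Theorem 1, already has a short proof. We recall their argument for completeness and claim nothing new for it.

Here $n$, $k$, $w$ and the PDF $\pi$ are fixed. The observations in an index set $\mathrm O$ depend on a parameter $\vartheta\to\infty$, and the others are fixed. For $i\in\mathrm O$, $|y_i-\bx_i^T\bbeta|\to\infty$ for every $\bbeta$ in a set $A$ with Lebesgue-null complement, and the scale estimate satisfies $\hat\sigma_\vartheta\to\bar\sigma\in(0,\infty)$. Multiplying the unnormalized posterior density by $\hat\sigma_\vartheta^{w|\mathrm O|}\exp(w|\mathrm O|)$ gives
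\[
 \pi(\bbeta)\,\hat\sigma_\vartheta^{-w(n-|\mathrm O|)}\exp\left\{w|\mathrm O|-w\sum_{i=1}^n\varrho\left(\frac{y_i-\bx_i^T\bbeta}{\hat\sigma_\vartheta}\right)\right\}.
\]
This is eventually bounded by a fixed multiple of $\pi(\bbeta)$. For $\bbeta\in A$, each loss with $i\in\mathrm O$ eventually equals $1$, so the expression converges to the unnormalized posterior density of the remaining observations at scale $\bar\sigma$. By dominated convergence, it also converges in $L^1$. Therefore the rescaled normalizing constant converges, and the posterior converges both pointwise on $A$ and in distribution. These are the three conclusions of that theorem.

\end{document}
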